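\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\textnormal{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mech}[1]{\textnormal{\textsc{#1}}}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}

\title{\bf Truthful Facility Location and Matching without Money:\\ A Polylogarithmic Approximation in Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to place $k$ facilities at distinct locations, chosen among $m$ candidates, when each agent has a private position and is known to approve exactly one facility. No payments are allowed. With one agent per facility, this is the minimum-cost metric matching problem, for which the best published truthful guarantee that we know of, even on the line, is the linear ratio of Random Serial Dictatorship. We give a truthful-in-expectation mechanism with approximation ratio $(\kappa\log m)^{O(1)}$ for the social cost, where $\kappa$ is the doubling constant of the candidate set. The ratio is thus polylogarithmic in $m$ on the line and in every Euclidean space of fixed dimension, whatever the number of agents and the spread of the distances. The mechanism uses positions rather than rankings, and we do not bound its running time. Universally strategyproof mechanisms cannot achieve such a guarantee: their ratio is $2^{\Omega(\sqrt{\log m})}$ already on the line.
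\end{abstract}

\section{Introduction}\label{sec:intro}
Approximate mechanism design without money~\cite{PT} asks how much efficiency is lost when agents must be given no reason to lie and cannot be charged. In facility location with candidate locations, the agents report their positions, and each facility must be placed at a different member of a given set. For two facilities and publicly known approvals, Kanellopoulos and Voudouris~\cite{KV} showed that the best social cost ratio of universally strategyproof mechanisms on general metric spaces tends to $4$. Among the questions they left open are the power of truthfulness in expectation, and the role of metric spaces between the line and arbitrary ones.

The difficulty of the model is that facilities compete for locations, and it becomes severe when there are many facilities. If each of $k$ facilities is approved by one agent, we obtain the truthful \emph{metric matching}, or facility assignment, problem of Caragiannis et al.~\cite{CFFHT}, which models the assignment of students to schools or of cars to parking spots. An agent who takes the location of another may force her to travel twice as far and to displace a third. Because of such cascades, Serial Dictatorship has ratio $2^k-1$. Random Serial Dictatorship has ratio at most $k$, and its ratio is polynomial even on the line~\cite{CFFHT}. Charikar et al.~\cite{CHHHR} showed that no truthful-in-expectation mechanism that uses only rankings has a polylogarithmic ratio, with an argument based on instances on the line. Can a mechanism that sees the reported positions stop the cascades, without using money?

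\subsection{Our Contribution}
We show that it can whenever the candidate set has low dimension; see Table~\ref{tab:results}. All our results concern the social cost and \emph{singleton} instances, in which each agent approves one facility.

\begin{itemize}
\item \textbf{Truthfulness in expectation.} If the $m$ candidates have doubling constant $\kappa$, we obtain the ratio $(\kappa\log m)^{O(1)}$, first for metric matching (Corollary~\ref{cor:matching}) and then for any number of agents per facility (Theorem~\ref{thm:singleton}). The agents may lie in an arbitrary metric space that contains the candidates. For matching $k$ agents to $k$ locations on the line or in the plane, the guarantee improves from $k$ to $(\log k)^{O(1)}$.

\item \textbf{Universal strategyproofness.} A short adaptation of the argument of~\cite{CHHHR} gives a lower bound of $2^{\Omega(\sqrt{\log m})}$ for universally strategyproof mechanisms on the line (Theorem~\ref{thm:lower}). Hence, the two notions of truthfulness are separated by more than any polylogarithmic factor.
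\end{itemize}
The exponents in our upper bounds are large, and the mechanism solves an optimization problem for which we claim no polynomial-time algorithm.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Candidate set & Class of mechanisms & Approximation ratio\\
\midrule
General & Universally strategyproof & at most $k$ (by \cite{CFFHT})\\
General & Truthful in expectation, rankings only & $2^{\Omega(\sqrt{\log k})}$ (by \cite{CHHHR})\\
Line & Universally strategyproof & $2^{\Omega(\sqrt{\log k})}$\\
Line, fixed dimension & Truthful in expectation & $(\log k)^{O(1)}$\\
Doubling constant $\kappa$ & Truthful in expectation & $(\kappa\log k)^{O(1)}$\\
\bottomrule
\end{tabular}
\caption{Social cost bounds without money, for one agent per facility and $m=k$. The last three rows are proved here.}
\label{tab:results}
\end{table}

Our mechanism visits the agents in random order and lets each choose from a \emph{menu of lotteries} that depends only on earlier reports. Truthfulness is then immediate, and the work lies in the design of the menus. The mechanism keeps a \emph{plan}, which guesses where the remaining agents are and divides the remaining supply among these guesses. Three ideas make the agents follow the plan closely enough.

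First, we compute prices that support the plan, and collect them in kind, by moving a little probability to distant locations. Second, such prices are pure waste, and a single missing unit in a crowded region can make everyone there pay. The plan therefore resolves shortages through a small compulsory component of each lottery, which varies so slowly in space that it hardly affects any choice. Third, prices create only weak preferences, so a small error in a guess could start a new cascade. We make the preferences strict by keeping a small \emph{reserve} of supply close to each guess. Where displacement is likely, we ensure that a displaced guess still has such a reserve afterwards. The doubling constant bounds the number of places that need this precaution, and this is its only use.

\subsection{Related Work}
Feldman et al.~\cite{FFG} studied a single facility with candidate locations. The two-facility model is due to Kanellopoulos et al.~\cite{KVZ} and was extended to general metrics in~\cite{KV}. In the \Mech{Guarded-Serial} mechanism of~\cite{KV}, the position of one agent determines which locations are offered to the next. Our menus take this idea as their starting point.

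For metric matching with rankings, Anari et al.~\cite{ACR} proved an $\Omega(\log k)$ lower bound for all mechanisms. Charikar et al.~\cite{CHHHR} showed that the linear bound for Random Serial Dictatorship is tight up to logarithmic factors, and obtained sublinear distortion without requiring truthfulness. If incentives are ignored, distortion $3$ is achievable when the candidate locations are known~\cite{AZ}.

When money is available and payments do not count towards the social cost, posted prices give polylogarithmic ratios for online matching on the line~\cite{CEFJ,AAP}. Without incentive constraints, $O(\log k)$-competitive online algorithms are known for doubling metrics~\cite{GL} and for random arrival order~\cite{Rag}. Our accounting along augmenting paths is similar to that of Raghvendra~\cite{Rag}. Replacing payments by a deliberate loss of value appears in~\cite{HR,CGG}, and using a small strictly truthful component to dominate small incentives appears in~\cite{NST}. Deriving prices from heaviest paths in an envy graph is standard; see~\cite{HS}.

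\section{Preliminaries}\label{sec:prelim}
An instance consists of facilities $F_1,\dots,F_k$, a collection $C$ of $m\ge\max\{k,2\}$ candidate locations in a known metric space $(X,d)$, and a set of agents, partitioned into known groups $N_1,\dots,N_k$. The agents of $N_j$ approve $F_j$. We assume that the groups are non-empty, since other facilities can be placed last. We allow $C$ to be a multiset, which models capacities; copies of a point count as distinct members of $C$. Agent $i$ has a private position $x_i\in X$. A \emph{solution} is a tuple $(c_1,\dots,c_k)$ of distinct members of $C$. The cost of $i\in N_j$ is $d(x_i,c_j)$, and the \emph{social cost} $\SC$ is the sum of these costs. In a \emph{matching instance}, every group has one agent.

A randomized mechanism is \emph{truthful in expectation} if no agent can lower her expected cost by misreporting, whatever the others report. It is \emph{universally strategyproof} if it is a fixed distribution over deterministic mechanisms with this property. It has approximation ratio at most $\alpha$ if its expected social cost is always at most $\alpha$ times the optimum.

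The \emph{doubling constant} $\kappa\le m$ is the least integer such that every ball of $(C,d)$ is covered by $\kappa$ balls of $(C,d)$ of half the radius. For $C\subseteq\mathbb{R}^D$ with any norm, $\kappa=2^{O(D)}$.

All measures have finite support, and $|\mu|$ is the mass of $\mu$. We write $[Z]$ for the counting measure of a multiset $Z$, and $\delta_x$ for the unit mass at $x$. A \emph{lottery} is a probability measure on the points of $C$. If lotteries satisfy $\sum_jP_j\le[C]$, then, by the integrality of the bipartite matching polytope, some distribution over solutions has the marginals $P_j$. So it suffices to choose one lottery per facility.

For a function $\chi$, let $\chi(\mu)=\sum_y\mu(y)\chi(y)$. In particular, $d(x,\mu)=\sum_y\mu(y)d(x,y)$. For measures of equal mass, $\|\mu-\mu'\|$ is the minimum cost of transporting $\mu$ to $\mu'$. By duality, it is the maximum of $\chi(\mu)-\chi(\mu')$ over $1$-Lipschitz functions $\chi$, and hence a norm of the difference. For lotteries, $\|P-P'\|\le d(x,P)+d(x,P')$ for every $x$.

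The next lemma holds in every metric. It says that any transport can be carried out by a Lipschitz rule.

\begin{lemma}\label{lem:smooth}
There is $H=O(\log m)$ with the following property. For all $a_1,\dots,a_s\in C$ and every measure $\mu\ge0$ on $C$ of mass $s$, there is a map $T$ from $C$ to lotteries such that
\[
\sum_iT(a_i)=\mu,\qquad \sum_id(a_i,T(a_i))\le H\Big\|\sum_i\delta_{a_i}-\mu\Big\|,
\]
and $\|T(y)-T(y')\|\le H\,d(y,y')$ for all $y,y'\in C$.
\end{lemma}

\begin{proof}
By~\cite{FRT}, there is a random rooted tree with the following properties. Its leaves are the points of $C$, all at the same depth. Edges at the same level have equal length, and the lengths double at each level towards the root. The tree distance $d'$ satisfies $d'\ge d$ and $\E[d'(y,y')]=O(\log m)\,d(y,y')$.

Fix such a tree. Let $\pi=\sum_i\delta_{a_i}$, let $\pi(v)$ and $\mu(v)$ be the masses below a node $v$, and let $v^+$ be the parent of $v$. Put $\beta_v=1$ at the root and $\beta_v=\min\{\beta_{v^+},\mu(v)/\pi(v)\}$ elsewhere, where the ratio is infinite if $\pi(v)=0$. We define, from the bottom up, a lottery $L_v$ supported below $v$ and the measure $G_v=(\mu(v)-\beta_v\pi(v))L_v\ge0$. At a leaf, $L_v=\delta_v$. At an internal node $w$, $L_w$ is the normalization of $\sum_{v^+=w}G_v$, and is arbitrary if this sum is zero. Comparing masses gives
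\[
\sum_{v^+=w}G_v-G_w=\sum_{v^+=w}(\beta_w-\beta_v)\pi(v)L_w .
\]
Let $T(y)=\beta_y\delta_y+\sum_v(\beta_{v^+}-\beta_v)L_{v^+}$, where $v$ ranges over $y$ and its non-root ancestors. This is a lottery. Summing the identity over $w$, and using that $G_v=0$ at the root, gives $\sum_iT(a_i)=\mu$.

The lotteries $T(y)$ and $T(y')$ differ only in terms supported below the lowest common ancestor of $y$ and $y'$. So $\|T(y)-T(y')\|\le d'(y,y')$. Moreover, $(\beta_{v^+}-\beta_v)\pi(v)\le|\pi(v)-\mu(v)|$, and the leaves below $v^+$ have diameter at most four times the length of the edge $vv^+$. Every transport from $\pi$ to $\mu$ sends mass at least $|\pi(v)-\mu(v)|$ across this edge. Hence, $\sum_id(a_i,T(a_i))$ is at most four times the $d'$-cost of a $d$-optimal transport. Averaging $T$ over the random tree proves the lemma.
\end{proof}

We fix such an $H\ge\log_2m+3$, and call a map $T$ \emph{smooth} if it has the last property in the lemma. Convex combinations of smooth maps are smooth.

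\section{One Agent per Facility}\label{sec:matching}
In this section, we consider matching instances. Let
\[
\eps=\frac1{c_0\kappa^8H},
\]
where $c_0$ is a sufficiently large absolute constant. The constants hidden by $O(\cdot)$ in the lemmas and proofs of this section are absolute and do not depend on $c_0$.

The agents are served one at a time. A \emph{state} consists of the set $A$ of agents served so far and their lotteries $P_i$. Its \emph{supply} and its \emph{mismatch} are
\[
\nu=[C]-\sum_{i\in A}P_i\ge0\qquad\text{and}\qquad W=\Big\|\sum_{i\in A}\delta_{x_i}-\sum_{i\in A}P_i\Big\|.
\]

\subsection{Plans and Prices}
A \emph{plan} for a state consists of the following objects.
\begin{itemize}
\item An injection $f:A\to C$, with $\cost(f)=\sum_{i\in A}d(x_i,f(i))$. The members of $Z=C\setminus f(A)$ are the \emph{placeholders}; they stand for the agents still to come.
\item A set $S\subseteq Z$ of \emph{active} placeholders.
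\item A number $\theta\in[0,1/4]$ and a smooth map $T$. We write $\omega=1-\theta-10\eps\ge1/2$.
\item For each $z\in S$, a \emph{main lottery} $M_z$, a \emph{reserve} lottery $R_z$, and an \emph{anchor} $a_z\in C$.
\end{itemize}
We require that the unused supply is non-negative:
\[
U=\nu-\sum_{z\in S}\big(\omega M_z+\theta T(a_z)+10\eps R_z\big)\ge0 .
\]
Note that $|U|=|Z\setminus S|$. For $z\in S$, define
\[
\ell_z=d(z,M_z),\quad r_z=d(z,R_z),\quad e_z=d(z,a_z),\quad t_z=\theta\,d(a_z,T(a_z)),
\]
and $s_z=\ell_z+20r_z+e_z+\eps^6t_z$. Given a \emph{budget} $b>0$ and a \emph{radius} $\rho\ge0$, put $\tau=\eps^3\rho$ and $K=b/\eps^7$. The \emph{value} of the plan is
\begin{equation}\label{eq:value}
\frac{\cost(f)}{\eps^2}+\sum_{z\in S}s_z+\tau|Z\setminus S|+\frac{b\theta}{\eps^3}.
\end{equation}
Let $\Phi(b,\rho)$ be the minimum value of a plan for the current state. The minimum is attained by compactness, and it is non-decreasing in $\rho$.

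\begin{lemma}\label{lem:initial}
For all $b$ and $\rho$, we have $\Phi(b,\rho)\le2W/\eps^2$.
\end{lemma}

\begin{proof}
The transport that defines $W$ is a fractional matching of $A$ into $C$, so some injection has $\cost(f)\le W$. Then $\|[Z]-\nu\|\le2W$. Take $S=Z$, $\theta=0$, a constant map $T$, and $a_z=z$. Let $M_z=R_z$ be the image of $z$ under an optimal transport from $[Z]$ to $\nu$. The value is at most $W/\eps^2+42W$.
\end{proof}

The next lemma bounds the cost of moving supply into the smooth component.

\begin{lemma}\label{lem:levy}
Consider a plan of value at most $b$, a set $S'\subseteq S$, a number $\xi\ge0$, and a measure $\mu\ge0$ on $C$ of mass $\xi|S'|$. There is a smooth map $T'$ with
\[
(\theta+\xi)\sum_{z\in S'}T'(a_z)=\theta\sum_{z\in S'}T(a_z)+\mu
\]
such that replacing $(\theta,T)$ by $(\theta+\xi,T')$ increases $\eps^6\sum_{z\in S'}t_z+b\theta/\eps^3$ by at most
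\[
\eps^5\Big\|\mu-\xi\sum_{z\in S'}M_z\Big\|+\frac{2\xi b}{\eps^3}.
\]
\end{lemma}

\begin{proof}
Assume $\xi>0$. Let $T''$ be given by Lemma~\ref{lem:smooth} for the anchors of $S'$ and the measure $\mu/\xi$, and let $T'=(\theta T+\xi T'')/(\theta+\xi)$. Since $\sum_z\|\delta_{a_z}-M_z\|\le\sum_z(e_z+\ell_z)\le b$, the sum of the $t_z$ increases by at most $H(\xi b+\|\mu-\xi\sum_{z\in S'}M_z\|)$. The bound follows from $\eps H\le1$.
\end{proof}

We now show that an optimal plan is almost supported by prices, and that these prices are small in total.

\begin{lemma}\label{lem:prices}
In an optimal plan of value at most $b$, we have $\theta\le\eps^3$ and $s_z\le\tau$ for all $z\in S$. Moreover, there are prices $p_z\in[0,\tau]$ with $\sum_{z\in S}p_z\le2b/\eps^3$ such that
\begin{equation}\label{eq:envy}
d(z,M_y)+p_y\ge(1-2\eps^5)(\ell_z+p_z)\qquad\text{for all }z,y\in S.
\end{equation}
\end{lemma}

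\begin{proof}
The bound on $\theta$ follows from \eqref{eq:value}. Making $z$ inactive changes the value by $\tau-s_z$, so $s_z\le\tau$.

Give each arc $(z,y)$ between distinct members of $S$ the weight $w(z,y)=(1-\eps^5)\ell_z-(1+\eps^5)d(z,M_y)$. Then
\begin{equation}\label{eq:gain}
\ell_z-d(z,M_y)\ge w(z,y)+\eps^5\|M_z-M_y\|.
\end{equation}
No cycle has positive weight, since rotating the main lotteries along it would improve the plan. Let $p_z\ge0$ be the maximum weight of a simple, possibly trivial, path ending at $z$. Fix such a path $\Pi_z$, and let $z^0$ be its first vertex. We have $p_y\ge p_z+w(z,y)$, which implies \eqref{eq:envy}. Giving $M_{y'}$ to $y$ for every arc $(y,y')$ of $\Pi_z$, and making $z$ inactive, changes the value by at most $\tau-p_z$. Hence, $p_z\le\tau$.

To bound the sum, we shift a small mass $\xi>0$ along all these paths at once. Replace $\omega$ by $\omega-\xi$, and each $M_y$ by the lottery
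\[
M'_y=M_y+\frac{\xi}{\omega-\xi}\sum_{z\in S}\ \sum_{y':(y,y')\in\Pi_z}(M_{y'}-M_y).
\]
Then $(\omega-\xi)\sum_yM'_y=\omega\sum_yM_y-\mu$, where $\mu=\xi\sum_zM_{z^0}$. By \eqref{eq:gain}, the sum of the $\ell_y$ decreases by at least $\xi\sum_z(p_z+\eps^5\|M_z-M_{z^0}\|)$. Applying Lemma~\ref{lem:levy} to $\mu$ completes a new plan, at a cost of at most $\xi\eps^5\sum_z\|M_z-M_{z^0}\|+2\xi b/\eps^3$. Optimality gives $\sum_zp_z\le2b/\eps^3$.
\end{proof}

For $z,y\in S$, define
\[
v_z=\ell_z+p_z,\qquad u_z=2\eps^5v_z,\qquad g(z,y)=d(z,M_y)+p_y-v_z+u_z.
\]
By Lemma~\ref{lem:prices}, $g\ge0$, $v_z\le2\tau$, $\sum_zv_z\le3b/\eps^3$, and $\sum_zu_z\le6\eps^2b$. From $g(y,z)\ge0$ we get $v_y-u_y\le d(z,y)+v_z$, and therefore
\begin{equation}\label{eq:near}
v_y\le2\big(d(z,y)+v_z\big),\qquad u_y\le d(z,y)+2u_z,\qquad g(z,y)\le3\big(d(z,y)+u_z\big).
\end{equation}

\subsection{The Mechanism}
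\noindent\textbf{The radius.}
Given $b$, the mechanism takes $\rho$ to be the smallest number in $\{0\}\cup\{2^jK/m:j=0,1,\dots\}$ for which some \emph{center} $c\in C$ satisfies
\begin{equation}\label{eq:radius}
\sum_y\nu(y)\,[d(c,y)-\rho]_+\le3K,
\end{equation}
where $[x]_+=\max\{x,0\}$. For fixed $b$, the radius never increases as the supply is used. If $\rho>0$, then
\begin{equation}\label{eq:far}
\sum_y\nu(y)\,[d(z,y)-\rho/2]_+\ge2K\qquad\text{for all }z\in C.
\end{equation}
For $\rho>K/m$, this follows from minimality. For $\rho=K/m$, it follows from the failure of \eqref{eq:radius} at radius $0$ and from $|\nu|\rho/2\le K$.

\medskip\noindent\textbf{The menu.}
Suppose that $\rho>0$, and fix an optimal plan of value at most $b$ with $S\neq\varnothing$. For $z\in S$, let $\sigma_z$ be the distance from $z$ to the closest other member of $S$, or $\infty$ if there is none. We call $z$ \emph{guarded} if at least one of the following holds:
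\begin{enumerate}
\item[(G1)] $\ell_z+r_z>\sigma_z/40$;
\item[(G2)] there is a \emph{witness} $y\in S\setminus\{z\}$ such that $d(y,z)\le5r_y$, and $d(z,w)+\ell_w>r_y/10$ for all $w\in S\setminus\{z\}$.
\end{enumerate}
Informally, (G2) says that an agent at $y$ might displace $z$, and that no nearby main lottery could then provide a new reserve for $z$.

If $z$ is guarded, its \emph{partner} $\bar z$ is a member of $S\setminus\{z\}$ that minimizes $g(z,\bar z)+d(z,\bar z)/40$. By \eqref{eq:near},
\begin{equation}\label{eq:partner}
d(z,\bar z)\le121\big(d(z,y)+u_z\big)\qquad\text{for all }y\in S\setminus\{z\}.
\end{equation}
We define a \emph{filler} lottery $J_z$, its price $\varphi_z$, and a length $q_z$ by
\[
(J_z,\varphi_z,q_z)=
\begin{cases}
\big(M_{\bar z},\ p_{\bar z},\ d(z,\bar z)+r_z\big)&\text{if $z$ is guarded},\\
\big(R_z,\ p_z,\ 0\big)&\text{otherwise}.
\end{cases}
\]
Let $B_z$ be the restriction of $U+\sum_{y\in S\setminus\{z\}}M_y$ to the points at distance more than $\rho/2$ from $z$. The \emph{charge} $h_z$ and the \emph{option} $Q_z$ of $z$ are
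\begin{align}
h_z&=\omega p_z+9\eps\varphi_z+\eps r_z+\theta He_z,\label{eq:charge}\\
Q_z&=\omega M_z+9\eps J_z+\eps R_z+\theta T(a_z)+\xi_z\big(B_z-|B_z|M_z\big),\label{eq:option}
\end{align}
where $\xi_z=h_z/(d(z,B_z)-|B_z|\ell_z)$. The last term of \eqref{eq:option} collects the charge in kind: it raises the cost of an agent at $z$ by exactly $h_z$. The option of a guarded placeholder contains only a tenth of its reserve.

\begin{lemma}\label{lem:menu}
The following hold for all $z\in S$, with sums taken over $S$.
\begin{enumerate}
\item[(a)] $q_z=O(\tau)$ and $\sum_zq_z=O(\kappa^8b)$.
\item[(b)] $h_z\le2\tau$, $h_z\le2v_z+18\eps q_z+s_z$, and $\sum_zh_z=O(b/\eps^3)$.
\item[(c)] $\xi_z\ge0$ is well defined, $\xi_z(d(z,B_z)+|B_z|\ell_z)\le3h_z$, $\xi_z\le2h_z/K=O(\eps^4)$, and $\xi_z|B_z|\le8\eps^3$.
\item[(d)] $Q_z$ is a lottery, $Q_z\le\nu$, and $\sum_zd(z,Q_z)\le K$.
\end{enumerate}
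\end{lemma}

\begin{proof}
(a) Under (G1), $\sigma_z\le40s_z$. Under (G2) with witness $y$, $\sigma_z\le5r_y\le s_y$. Suppose that two placeholders $z$ and $w$ fail (G1) and have the same witness $y$. Then $\ell_w\le d(z,w)$, so (G2) for $z$ gives $d(z,w)>r_y/20$. The ball of radius $5r_y$ around $y$ is covered by $\kappa^8$ balls of radius at most $r_y/40$. Hence, $y$ is a witness for at most $\kappa^8$ placeholders that fail (G1). It follows that the guarded placeholders satisfy $\sigma_z\le40\tau$, and that their $\sigma_z$ sum to at most $(40+\kappa^8)b$. By \eqref{eq:partner}, they also satisfy $q_z\le121(\sigma_z+u_z)+r_z$, which proves (a).

(b) All prices are at most $\tau$, and $\eps r_z+\theta He_z\le s_z\le\tau$. This gives the first bound. The second follows from $\varphi_z\le2(q_z+v_z)$, which holds by \eqref{eq:near}. Summing it gives the third.

(c) We have
\[
\Big\|\nu-U-\sum_{y\in S}M_y\Big\|\le\sum_{y\in S}(t_y+e_y+\ell_y+r_y)\le b/\eps^6=\eps K.
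\]
The function $[d(z,\cdot)-\rho/2]_+$ is $1$-Lipschitz, so \eqref{eq:far} gives $d(z,B_z)\ge2K-\eps K-\ell_z\ge K$. Also, $d(z,B_z)\ge|B_z|\rho/2$ and $\ell_z\le\tau\le\rho/4$, so $|B_z|\ell_z\le d(z,B_z)/2$. Thus, $\xi_zd(z,B_z)\le2h_z$. All the claims follow, the last one from $\xi_z|B_z|\le4h_z/\rho$.

(d) The mass of $Q_z$ is $1$, and $Q_z\ge0$ since $\xi_z|B_z|\le\omega$. Apart from the supply that the plan assigns to $z$, it uses at most $\xi_zU\le U$, and at most $(9\eps+\xi_z)M_y\le\omega M_y$ for each $y\ne z$. So $Q_z\le\nu$. If $z$ is guarded, then $d(z,M_{\bar z})\le3q_z+2v_z$ by \eqref{eq:near}. Hence, $d(z,Q_z)\le s_z/\eps^6+3q_z+2v_z+h_z$ in both cases, and these bounds sum to $O(b/\eps^6)\le K$.
\end{proof}

We can now state the mechanism, which we call \Mech{Reserve-Menu}; see Mechanism~\ref{mech:main}. For use in Section~\ref{sec:singleton}, it serves a \emph{batch} of new agents from an arbitrary state. On a matching instance, we start from the empty state, let the batch consist of all agents, and finally draw a solution with marginals $P_i$. All choices of plans, partners, and minimizers follow fixed rules.

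\begin{algorithm}[t]
\caption{\Mech{Reserve-Menu}}
\label{mech:main}
\KwIn{A state and the reported positions of a batch of new agents}
\KwOut{A lottery $P_i$ for each agent of the batch}
$b\leftarrow0$\;
\ForEach{agent $i$ of the batch, in uniformly random order}{
 \lIf{$b=0$ or $\Phi(b,\rho)>b$}{$b\leftarrow8W/\eps^2$}
 \eIf{$b=0$}{
  The menu is $\{\delta_c:\nu(c)>0\}$\;
 }{
  Update $\rho$ by \eqref{eq:radius}\;
  Choose an optimal plan, with $S=\varnothing$ if $\rho=0$\;
  The menu is $\{Q_z:z\in S\}$ if $S\neq\varnothing$, and $\{\nu/|\nu|\}$ otherwise\;
 }
 $P_i\leftarrow$ a member of the menu that minimizes $d(x_i,\cdot)$\;
 Add $i$ and $P_i$ to the state\;
}
\end{algorithm}

\begin{theorem}\label{thm:truthful}
\Mech{Reserve-Menu} is well defined and truthful in expectation.
\end{theorem}

\begin{proof}
If $b=0$ after the test, then $W=0$, so $\nu$ is integral. Otherwise, the chosen plan has value at most $b$. This follows from Lemma~\ref{lem:initial} if $b$ was just reset, and from the test and the monotonicity of $\rho$ if it was not. If $\rho=0$, then $\tau=0$, so some optimal plan has $S=\varnothing$. By Lemma~\ref{lem:menu} and $|\nu|\ge1$, every member of every menu is a lottery bounded by $\nu$.

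Fix the order. The menu of agent $i$ depends only on the agents served before her. Her expected cost is $d(x_i,P_i)$, and a truthful report selects a member of the menu that minimizes it.
\end{proof}

\subsection{A Single Step}
We now consider a step with $b>0$, in which agent $i$ is served. We first show that she can only choose the option of a placeholder that is close to any active placeholder she resembles.

\begin{lemma}\label{lem:deviation}
Suppose that $P_i=Q_y$, and let $z\in S\setminus\{y\}$. Then
\[
d(z,y)\le4r_z+\zeta,\qquad\text{where }\ \zeta=\frac{4d(x_i,z)+2u_z}{\eps}+4\eps e_z.
\]
\end{lemma}

\begin{proof}
Let $\Delta=d(z,y)$. The choice of $i$ implies $d(z,Q_y)-d(z,Q_z)\le2d(x_i,z)$. For an agent at $z$, the last term of $Q_z$ costs $h_z$, and the last term of $Q_y$ costs at least $h_y-2\xi_y|B_y|\Delta\ge h_y-16\eps^3\Delta$. We pair each of the other four terms of \eqref{eq:option} with the corresponding term of \eqref{eq:charge}, and bound its contribution to $d(z,Q_y)-d(z,Q_z)$.
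\begin{itemize}
\item \textbf{Main lotteries.} The contribution is $\omega(g(z,y)-u_z)$.

\item \textbf{Fillers.} We claim that
\[
d(z,J_y)+\varphi_y\ge v_z-u_z-\Delta/40\quad\text{and}\quad d(z,J_z)+\varphi_z\le v_z+g(z,y)+\Delta/40.
\]
If $y$ is guarded, the first bound follows from $g(z,\bar y)\ge0$. Otherwise, it follows from $g(z,y)\ge0$ and $\|R_y-M_y\|\le\ell_y+r_y\le\Delta/40$. If $z$ is guarded, the second bound follows from the choice of $\bar z$. Otherwise, it follows from $r_z\le\Delta/40$. So the contribution is at least $-9\eps(g(z,y)+u_z+\Delta/20)$.

\item \textbf{Reserves.} The contribution is $\eps(d(z,R_y)+r_y-2r_z)\ge\eps(\Delta-2r_z)$.

\item \textbf{Smooth components.} Since $d(a_y,a_z)\le e_y+\Delta+e_z$, the contribution is at least $-\theta H(\Delta+2e_z)\ge-\eps^2(\Delta+2e_z)$.
\end{itemize}
Adding these bounds, and using $g\ge0$ and $9\eps\le\omega\le1-9\eps$, we obtain
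\[
2d(x_i,z)\ge\eps\Delta\big(\tfrac{11}{20}-\eps-16\eps^2\big)-2\eps r_z-u_z-2\eps^2e_z.
\]
The factor in parentheses is at least $1/2$, and the lemma follows.
\end{proof}

The next lemma is the core of the analysis. We may remove \emph{any} placeholder $z$ to account for the new agent. Up to a small term, the value then grows only in proportion to $d(x_i,z)$, however far $z$ has been displaced by earlier agents.

\begin{lemma}\label{lem:update}
There are an absolute constant $c_1$ and numbers $\lambda_z\ge0$, determined by the plan, with $\sum_{z\in Z}\lambda_z\le c_1\eps\kappa^8b$ and the following property. Let $z\in Z$, and let $f'$ be an injection of $A\cup\{i\}$ with image $f(A)\cup\{z\}$. Then serving $i$ increases $\Phi(b,\rho)$ by at most
\[
\frac{\cost(f')-\cost(f)+d(x_i,z)}{\eps^2}+\lambda_z.
\]
\end{lemma}

\begin{proof}
We construct a plan with injection $f'$ for the supply $\nu-P_i$, and bound the increase of the last three terms of \eqref{eq:value}. If $S=\varnothing$, we keep $S$ empty, and there is no increase. So let $P_i=Q_y$. The supply $\omega M_y+\theta T(a_y)$ is removed from the plan, and we must account for the other terms of $Q_y$.

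\medskip\noindent\emph{The charge.}
Let $S'=S\setminus\{y\}$ and $\xi=\xi_y$. Write $B_y=B'+B''$, with $0\le B'\le\sum_{w\in S'}M_w$ and $0\le B''\le U$. Replace $U$ by $U-\xi B''+\xi|B''|M_y\ge0$. Lower $\omega$ by $\xi$, and apply Lemma~\ref{lem:levy} to $S'$ and
\[
\mu=\xi\Big(\sum_{w\in S'}M_w-B'+|B'|M_y\Big)\ge0.
\]
This accounts exactly for the last term of $Q_y$. By Lemma~\ref{lem:menu}(c), $\theta+\xi\le1/4$, and the value increases by at most $3\eps^5h_y+4bh_y/(\eps^3K)\le5\eps^4h_y$.

\medskip\noindent\emph{The reserve and the filler.}
If $y$ is not guarded, the agent has taken its whole reserve. If $y$ is guarded, then $9\eps R_y$ remains, while $9\eps M_{\bar y}$ is missing. To \emph{repair} a main lottery with a lottery $R$ means to replace a missing part, of mass at most $10\eps$, by the same mass of $R$. Since $\omega\ge1/2$, this increases the value by at most $20\eps\,d(w,R)$, where $w$ is the holder of the main lottery. We distinguish two cases. In both, the number of inactive placeholders does not change.

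\medskip\noindent\emph{Case 1: $z=y$ or $z\notin S$.}
The new active set is $S\setminus\{y\}$. If $y$ is guarded, we repair $M_{\bar y}$ with $R_y$. The total increase is at most $5\eps^4h_y+20\eps q_y$. If $z\notin S$, this is $O(\eps\tau)$ by Lemma~\ref{lem:menu}.

\medskip\noindent\emph{Case 2: $z\in S\setminus\{y\}$.}
Let $\Delta=d(z,y)\le4r_z+\zeta$, as in Lemma~\ref{lem:deviation}. The new active set is $S\setminus\{z\}$, and $y$ takes over the main lottery and the anchor of $z$. This adds at most $2\Delta$ to the value, and removes $\ell_y+e_y+\eps^6t_y$ from it. The supply $10\eps R_z$ is now free. We give $y$ a new reserve $R'$ as follows.
\begin{itemize}
\item If $y$ is guarded, let $R'=(9R_y+R_z)/10$, and repair $M_{\bar y}$ with the remaining $9\eps R_z$. By \eqref{eq:near} and \eqref{eq:partner}, $d(y,\bar y)=O(\Delta+u_z)$.
\item If $y$ is not guarded and $\Delta\le5r_z$, then $z$ is not a witness for $y$. So some $w\in S\setminus\{y\}$ has $d(y,w)+\ell_w\le r_z/10$. Let $R'=M_w$, take the mass $10\eps$ for it from that main lottery, and repair the main lottery with $R_z$.
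\item If $y$ is not guarded and $\Delta>5r_z$, then $r_z<\zeta$. Let $R'=R_z$.
\end{itemize}
If $\bar y=z$ or $w=z$, the repaired lottery is now held by $y$. In all three situations, the repair costs $O(\eps)(\Delta+r_z+u_z)$, and
\[
d(y,R')\le\tfrac9{10}r_y+\tfrac12r_z+6\zeta.
\]
Hence, the reserve terms change by $20(d(y,R')-r_y-r_z)\le-2r_y-10r_z+120\zeta$. By Lemma~\ref{lem:menu}(b), \eqref{eq:near} and \eqref{eq:partner}, we also have $h_y=O(\Delta+v_z+s_y)$. The total increase is therefore at most
\[
2\Delta-10r_z-\frac{s_y}{10}+120\zeta+O(\eps)(\Delta+r_z+u_z)+O(\eps^4)(\Delta+v_z+s_y).
\]
After substituting $\Delta\le4r_z+\zeta$, the coefficients of $r_z$ and $s_y$ are negative. Since $u_z\le\zeta$ and $\eps^4v_z\le\zeta$, the increase is $O(\zeta)$. This is at most $d(x_i,z)/\eps^2+O(u_z/\eps+\eps e_z)$.

\medskip
We can thus take $\lambda_z=O(\eps\tau)$ for $z\notin S$, and $\lambda_z=O(\eps^4h_z+\eps q_z+u_z/\eps+\eps e_z)$ for $z\in S$. These numbers sum to $O(\eps\kappa^8b)$, by Lemma~\ref{lem:menu}, $\sum_zu_z\le6\eps^2b$, and $\tau|Z\setminus S|\le b$.
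\end{proof}

\subsection{The Approximation Ratio}
An \emph{epoch} starts whenever $b$ is reset to a positive number. The next lemma converts the budget of an epoch into a bound on the actual cost. Some care is needed, because an inactive placeholder contributes only $\tau$ to the value.

\begin{lemma}\label{lem:cost}
Before every step of an epoch, $W\le8HK$. Moreover, for each step there are numbers $\psi_z\ge0$, determined before the step, with $\sum_{z\in Z}\psi_z\le10HK$, and a number $\eta\ge0$, such that
\[
d(x_i,P_i)\le d(x_i,z)+\psi_z+\eta\qquad\text{for all }z\in Z.
\]
The numbers $\eta$ sum to at most $3HK$ over the epoch.
\end{lemma}

\begin{proof}
Divide the epoch into \emph{stages}, which are maximal runs of steps with the same radius. Call a stage \emph{low} if $\rho\le K$. The low stages come last, and there are at most $\log_2m+2\le H-1$ of them.

Fix a stage, and let $A^\circ$, $\nu^\circ$, $W^\circ$ describe the state at its start. Let $c$ be a center for \eqref{eq:radius} at that time, and let $\chi=[d(c,\cdot)-\rho]_+$, so that $\chi(\nu^\circ)\le3K$. Consider any plan of value at most $b$ for this radius, in a state during the stage or right after it. Since $Z\subseteq C\setminus f(A^\circ)$ and $\chi\ge0$ is $1$-Lipschitz,
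\begin{equation}\label{eq:tail}
\chi([Z])\le\chi(\nu^\circ)+\big\|[C\setminus f(A^\circ)]-\nu^\circ\big\|\le3K+W^\circ+\cost(f)\le W^\circ+4K.
\end{equation}
Next,
\[
W\le\cost(f)+\big\|[S]-(\nu-U)\big\|+\big\|[Z\setminus S]-U\big\|.
\]
The first two terms sum to at most $b+\eps K$. If the stage is not low, then $\tau>b$, so $Z=S$ and $W\le K$. Otherwise, by transporting through $c$, the third term is at most $2\rho|Z\setminus S|+\chi([Z])+\chi(U)$. Since $\rho|Z\setminus S|\le b/\eps^3$ and $U\le\nu^\circ$, we get $W\le W^\circ+8K$.

We have $W=\eps^2b/8\le K$ at the start of the epoch. If the epoch continues after a stage, the test in the mechanism guarantees a plan of value at most $b$ for the old radius. Thus, the $j$-th low stage has $W^\circ\le K+8K(j-1)$. So $W\le8HK$ before every step, and, by \eqref{eq:tail}, $\chi([Z])\le8HK$ in low stages.

For $z\in S$, the agent could have chosen $Q_z$, so we take $\psi_z=d(z,Q_z)$. Inactive placeholders exist only in low stages. For them, $d(z,P_i)\le2\rho+\chi(z)+\chi(P_i)$, so we take $\psi_z=2\rho+\chi(z)$. By Lemma~\ref{lem:menu}(d), $\sum_z\psi_z\le K+2b/\eps^3+8HK\le10HK$. Finally, let $\eta=\chi(P_i)$ in low stages and $\eta=0$ otherwise. The lotteries chosen in a stage sum to at most $\nu^\circ$, so the numbers $\eta$ of a stage sum to at most $3K$.
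\end{proof}

\begin{theorem}\label{thm:batch}
Run \Mech{Reserve-Menu} from a state with mismatch $W_0$. Let $\opt$ be the minimum cost of an injection into $C$ of the agents of that state together with the batch. Then the expected total cost of the batch is at most $\eps^{-22}(W_0+\opt)$.
\end{theorem}

\begin{proof}
Fix an injection $f^*$ of cost $\opt$. Consider a step with injection $f$, in which $n'$ agents of the batch remain. For each remaining agent $i$, follow the alternating path that starts at $i$ and uses an edge of $f^*$, then an edge of $f$, and so on. It ends at a placeholder $z(i)$. These paths are vertex-disjoint. Let $\gamma_i$ and $\gamma_i'$ be the lengths of the $f^*$-part and the $f$-part of the path of $i$. Then
\[
\sum_i\gamma_i\le\opt,\qquad\sum_i\gamma'_i\le\cost(f),\qquad d(x_i,z(i))\le\gamma_i+\gamma'_i.
\]
Augmenting along the path of $i$ gives an injection of cost $\cost(f)+\gamma_i-\gamma'_i$. By Lemma~\ref{lem:update}, serving $i$ increases $\Phi(b,\rho)$ by at most
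\begin{equation}\label{eq:drift}
2\gamma_i/\eps^2+\lambda_{z(i)}.
\end{equation}
Given the past, the next agent is uniform among the $n'$ remaining ones. The numbers $1/n'$ sum to at most $H$ over all steps.

\medskip\noindent\emph{Steps with $b=0$.}
By Lemma~\ref{lem:initial}, a positive budget is never reset to $0$, so these steps come first. In such a step, there is an injection of cost $0$ with $[Z]=\nu$. The agent can choose $z(i)$, so her cost is at most $\gamma_i\le\opt$. The new mismatch equals her cost, so only the last of these steps can have positive cost. In particular, the first epoch has budget $b_1\le8(W_0+\opt)/\eps^2$.

\medskip\noindent\emph{The budgets.}
Let $b_j$ be the budget of epoch $j$. Let $\Gamma_j$ and $\Lambda_j$ be the sums of $\gamma_i$ and of $\lambda_{z(i)}$ over the agents served in it, each evaluated in the step in which she is served. All three are $0$ if there is no such epoch. We have $\E[\sum_j\Gamma_j]\le H\cdot\opt$.

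Condition on the history up to the start of epoch $j$, and let $\hat\lambda=c_1\eps\kappa^8b_j=c_1b_j/(c_0H)$. In each step, $\lambda_{z(i)}/\hat\lambda$ lies in $[0,1]$ and has conditional mean at most $1/n'$, since the $z(i)$ are distinct. Using $e^x\le1+2x$ on $[0,1]$, we get $\E[\exp(\Lambda_j/\hat\lambda)]\le e^{2H}$. Hence,
\begin{equation}\label{eq:chernoff}
\Pr[\Lambda_j>b_j/4]\le\exp\Big(2H-\frac{c_0H}{4c_1}\Big)\le\frac{\eps^{10}}2,
\end{equation}
where the last inequality holds for large $c_0$ because $\kappa\le m\le2^H$.

Suppose that epoch $j+1$ exists. Epoch $j$ starts with $\Phi\le b_j/4$ and ends with $\Phi>b_j$, and lowering $\rho$ does not increase $\Phi$. So, by \eqref{eq:drift}, either $\Lambda_j>b_j/4$ or $b_j<4\Gamma_j/\eps^2$. A step increases $W$ by at most its cost, so, by Lemma~\ref{lem:cost}, epoch $j$ ends with $W\le\Gamma_j+22Hb_j/\eps^7$. Therefore, $b_{j+1}\le8\Gamma_j/\eps^2+b_j/\eps^{10}$, and
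\[
b_{j+1}\le\frac{5\Gamma_j}{\eps^{12}}+\frac{b_j}{\eps^{10}}\cdot\mathbf 1[\Lambda_j>b_j/4].
\]
This also holds if epoch $j+1$ does not exist. We take expectations, sum over $j$, and use \eqref{eq:chernoff}. All expectations are finite, since there are finitely many orders. This gives
\[
\E\Big[\sum_jb_j\Big]\le2\,\E[b_1]+\frac{10H}{\eps^{12}}\opt\le\frac{W_0+\opt}{\eps^{13}}.
\]

\medskip\noindent\emph{The cost.}
In a step of an epoch, $d(x_i,z(i))+\psi_{z(i)}$ has conditional mean at most $(\opt+11HK)/n'$. By Lemma~\ref{lem:cost}, the expected total cost is thus at most
\[
(H+1)\opt+\frac{11H^2+3H}{\eps^7}\,\E\Big[\sum_jb_j\Big]\le\frac{W_0+\opt}{\eps^{22}}.\qedhere
\]
\end{proof}

Applying Theorems~\ref{thm:truthful} and~\ref{thm:batch} to the empty state gives our main result.

\begin{corollary}\label{cor:matching}
For matching instances whose $m$ candidates have doubling constant $\kappa$, there is a truthful-in-expectation mechanism without payments whose approximation ratio for the social cost is $O\big((\kappa^8\log m)^{22}\big)$.
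\end{corollary}

\section{Singleton Instances}\label{sec:singleton}

\subsection{Mechanisms That Are Truthful in Expectation}
We now allow groups of arbitrary sizes $n_j=|N_j|$. Let $\alpha=\eps^{-22}$. The mechanism \Mech{Grouped-Reserve-Menu} chooses a uniformly random representative $i_j\in N_j$ for each facility. For $t\ge0$, class $t$ consists of the representatives $i_j$ with $(4\alpha)^t\le n_j<(4\alpha)^{t+1}$. The classes are served by \Mech{Reserve-Menu} as consecutive batches, in decreasing order of $t$. Finally, the mechanism draws a solution in which $F_j$ has marginal $P_{i_j}$.

\begin{theorem}\label{thm:singleton}
On singleton instances whose $m$ candidates have doubling constant $\kappa$, \Mech{Grouped-Reserve-Menu} is truthful in expectation, and its approximation ratio for the social cost is $O\big((\kappa^8\log m)^{44}\big)$.
\end{theorem}

\begin{proof}
The representatives and the classes do not depend on the reports. Agents who are not representatives are ignored, and each representative receives her best lottery from a menu that she cannot affect. So the mechanism is truthful in expectation.

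Let $\mathbf o=(o_1,\dots,o_k)$ be an optimal solution, and fix the representatives. Let $D=\sum_jn_jd(x_{i_j},o_j)$. Let $D_t$ and $V_t$ be the sums of $d(x_{i_j},o_j)$ and of $\E[d(x_{i_j},P_{i_j})]$, respectively, over the classes $t$ and higher. The mismatch of a state is at most the total cost of its agents. So Theorem~\ref{thm:batch} gives
\[
V_t\le V_{t+1}+\alpha(V_{t+1}+D_t)\le2\alpha V_{t+1}+\alpha D_t.
\]
Let $V=\sum_t(4\alpha)^tV_t$. Since $\sum_t(4\alpha)^tD_t\le2D$, we get $V\le V/2+2\alpha D$. Hence,
\[
\sum_jn_j\,\E[d(x_{i_j},P_{i_j})]\le4\alpha V\le16\alpha^2D.
\]
Every $i\in N_j$ satisfies $d(x_i,P_{i_j})\le d(x_i,o_j)+d(o_j,x_{i_j})+d(x_{i_j},P_{i_j})$. So the expected social cost is at most $\SC(\mathbf o)+(1+16\alpha^2)D$. Over the choice of the representatives, $\E[D]=\SC(\mathbf o)$, and the ratio is at most $2+16\alpha^2$.
\end{proof}

\subsection{Universally Strategyproof Mechanisms}
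Our menus tie a likely good outcome to an unlikely bad one, which is possible only if incentives are evaluated in expectation. To see that this relaxation is needed, we adapt the impersonation argument that Charikar et al.~\cite{CHHHR} gave for rankings. Its instance goes back to~\cite{CFFHT}.

\begin{theorem}\label{thm:lower}
For infinitely many $k$, every universally strategyproof mechanism for matching instances on the line with $m=k$ has approximation ratio $2^{\Omega(\sqrt{\log k})}$ for the social cost.
\end{theorem}

\begin{proof}
Let $h\ge3$, $r=4^h$, and $k=\sum_{j=0}^hr^j$. For $0\le j\le h$, a set $G_j$ of $r^j$ agents is positioned at $2^j$. There is one candidate at $-1$ and, for $1\le j\le h$, a set $C_j$ of $r^j$ candidates in $[2^j,2^j+1/(2k)]$. The optimal social cost is at most $3$.

Suppose that some universally strategyproof mechanism has ratio at most $\beta=2^h/6$. By first permuting the agents and their facilities at random, we may assume that agents with equal reports receive equal lotteries. Let $j<h$ and $i\in G_j$, and move $i$ to $2^{j+1}$. The new optimum is at most $2^{j+2}$. More than $r^{j+1}$ agents are now at $2^{j+1}$, and each of them has cost at least $2^{j-1}$ outside $C_{j+1}$. So $i$ is matched outside $C_{j+1}$ with probability at most $8\beta/r^{j+1}$.

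At her original position, $i$ strictly prefers every member of $C_{j+1}$ to $-1$. Thus, a deterministic strategyproof mechanism that matches her to $-1$ must match her outside $C_{j+1}$ after the move. By a union bound, the candidate at $-1$ goes to an agent outside $G_h$ with probability at most $8h\beta/r\le1/2$ in the original instance. Otherwise, it goes to an agent of $G_h$, at a cost of more than $2^h$. The ratio then exceeds $2^h/6$, a contradiction. Finally, $h=\Omega(\sqrt{\log k})$.
\end{proof}

\begin{corollary}
For singleton instances on the line with at most $m$ candidates, the best social cost ratio is $(\log m)^{O(1)}$ for truthful-in-expectation mechanisms and $2^{\Omega(\sqrt{\log m})}$ for universally strategyproof mechanisms.
\end{corollary}

\section{Conclusion}
For singleton instances with a candidate set of bounded doubling constant, truthfulness in expectation costs only a factor polylogarithmic in the number of candidates, even without money. In particular, the polynomial loss of Random Serial Dictatorship for matching on the line or in the plane can be avoided.

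The main open question is whether the same holds in all metric spaces. Our proof does not give this, because one displaced placeholder may then force us to guard very many others. We also do not know whether a constant ratio is possible on the line, whether $m$ can be replaced by $k$, or whether the menus can be computed in polynomial time. Finally, agents who approve several facilities would have to choose several options at once, and our analysis does not cover them.

\end{document}
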